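# Centring kernels at the observed pairs slows worst-case density ratio estimation in least-squares mutual information

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Least-squares mutual information (LSMI) measures dependence by fitting the ratio of a joint distribution to the product of its marginals. In practice the fit uses $b$ Gaussian kernels centred at observed feature–label pairs. The convergence theorem for LSMI concerns a different model. We ask what this choice of centres costs.

**Results:** We determine the worst-case squared error of the best-tuned fit, up to logarithms, for an $s$-Hölder ratio on $[0,1]^d$ and a binary label with class probabilities bounded below. We assume that $b$ is at least a power of the sample size $n$, and that the ridge parameter is at least $\exp(-\mathrm{polylog}\,n)$. Over arbitrary feature distributions the error is $b^{-2s'/(2s'+d)}$, where $s'=\min(s,1)$. Thus smoothness beyond Lipschitz does not improve the exponent, even if every observation is a centre. For feature densities bounded above and below, the minimax rate is attained, but it takes $n^{(s+d)/(2s+d)}$ centres. If the labels of the centres are replaced by coin flips, $s'$ becomes $s$ in the first result and $n^{d/(2s+d)}$ centres suffice in the second. For $d\ge2$ and arbitrary feature distributions, a polynomial loss persists for a linear ratio and unrestricted coefficients.

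**Conclusion:** Putting kernels where the ratio is large has a polynomial worst-case cost, which relabelling the centres removes.

## Background

Suzuki, Sugiyama, Kanamori and Sese [1] introduced LSMI to rank groups of gene expression measurements by their dependence on a biological function. The method fits the density ratio by regularized least squares and needs no estimate of the feature density. Its basis functions are Gaussians placed at a random subset of the observed pairs. These pairs are samples from the *numerator* of the ratio.

The same rule is standard in importance estimation [2,3]. The usual reason for it is that a function needs many kernels where it is large and few where it is close to zero. However, the error of the fit is measured under the *denominator*. The convergence bound in [1] does not address this mismatch, because it treats a penalized estimator over a fixed class that contains the true ratio. For an $s$-Hölder class with $s>d/2$, it gives nearly the minimax rate $n^{-2s/(2s+d)}$.

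In this paper we ask whether the implemented algorithm attains that rate, and how many centres it needs. We answer both questions for binary labels, the case used in the experiments of [1]. The loss turns out to come from the regions where the ratio is close to zero.

## Results

### Approach: matched and relabelled centres

Let $(x_i,y_i)$, $i\le n$, be i.i.d. in $[0,1]^d\times\{0,1\}$. Write $\mu$ for the law of $x$, $p_y$ for the probability of label $y$, and $\eta_y(x)$ for its conditional probability. The density ratio and the norm are

$$w(x,y)=\frac{\eta_y(x)}{p_y},\qquad \|g\|^2=\sum_y p_y\int g(x,y)^2\,d\mu(x).$$

The squared-loss mutual information is $I=\|w-1\|^2$.

Given centres $(u_l,v_l)$, $l\le b$, put

$$K(x)=e^{-|x|^2/2\sigma^2},\qquad \varphi_l(x,y)=K(x-u_l)\,1\{y=v_l\}.$$

LSMI returns $\hat w=\hat\alpha^\top\varphi$, where

$$\hat\alpha=(\hat H+\lambda\,\mathrm{Id})^{-1}\hat h,\qquad \hat H=\frac1{n^2}\sum_{i,j}\varphi(x_i,y_j)\varphi(x_i,y_j)^\top,\qquad \hat h=\frac1n\sum_i\varphi(x_i,y_i).$$

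The locations are a random subset of the sample, so we may take $u_l=x_l$. We compare two choices of labels.

- **Matched centres** have $v_l=y_l$, as in [1].
- **Relabelled centres** have independent fair coin flips $v_l$. The data used in $\hat H$ and $\hat h$ are unchanged.

### Distributions and tuning

Fix $s>0$. The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. Fix $A$, sufficiently large in terms of $d$ and $s$, and fix $\kappa\ge1$.

- The **arbitrary class** consists of the laws with $p_0,p_1\ge1/20$ for which $\eta_1:[0,1]^d\to[0,1]$ extends to $\mathbb R^d$ with $C^s$ norm at most $A$.
- The **regular class** also requires $\mu$ to have a density between $1/\kappa$ and $\kappa$ on the cube.

Fix $\epsilon_0>0$ and $B_0\ge3$, and let $L=\lceil(\log n)^{B_0}\rceil$. A *tuning rule* chooses $\sigma>0$ and $\lambda\ge be^{-L}$ from the data and centres in any way, for example by cross-validation. Then $|\hat\alpha|_1\le b/\lambda\le e^L$. For either class define

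$$R=\inf_{\text{tuning rules}}\ \sup_{\text{laws in the class}}\ \mathbb E\|\hat w-w\|^2 .$$

### Convergence rates

**Table 1: Worst-case squared error of LSMI, up to logarithms.** Here $s'=\min(s,1)$.

| Class | Matched centres | Relabelled centres |
|---|---|---|
| Arbitrary | $b^{-2s'/(2s'+d)}$ | $b^{-2s/(2s+d)}$ |
| Regular | $b^{-2s/(s+d)}+n^{-2s/(2s+d)}$ | $b^{-2s/d}+n^{-2s/(2s+d)}$ |

**Theorem 1.** *Let $n^{\epsilon_0}\le b\le n$, with $n$ large. In each of the four cases, $R$ is within a factor $(\log n)^C$ of the entry in Table 1, where $C$ depends only on the fixed parameters. Non-random $\sigma$ and $\lambda$ attain the upper bounds.*

*The terms in $b$ are limitations of the basis itself. If $b^{-\gamma}$ is such a term, then for some law in the class, with probability at least $1/2$,*

$$\inf_{\sigma>0}\ \inf_{|\alpha|_1\le e^L}\|\alpha^\top\varphi-w\|^2\ \ge\ (\log n)^{-C}b^{-\gamma}.\tag{1}$$

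Over the arbitrary class, matched centres therefore miss the minimax rate by a power of $n$ for every $s>1$, even when $b=n$. Over the regular class, they reach it up to logarithms exactly when $b$ is at least about $n^{(s+d)/(2s+d)}$. This exceeds $\sqrt n$ however smooth the ratio is. For relabelled centres the threshold is $n^{d/(2s+d)}$, whose exponent tends to zero as $s$ grows.

A polynomial loss remains without a rough ratio or a bound on the coefficients. Write $x^{(1)},\dots,x^{(d)}$ for the coordinates of $x$.

**Theorem 2.** *Let $d\ge2$ and $\eta_1(x)=x^{(1)}$. For every large $b$ there is a distribution $\mu$, with $p_0,p_1\ge1/20$, for which matched centres satisfy*

$$\inf_{\sigma>0}\ \inf_{\alpha\in\mathbb R^b}\|\alpha^\top\varphi-w\|^2\ \ge\ c_d\,b^{-2/(d+1)}$$

*with probability at least $1/2$.*

These laws belong to the arbitrary class for every $s$. With $b=n$ and suitable tuning, relabelled centres thus have risk $O(n^{-1+\epsilon})$ on them for any fixed $\epsilon>0$. Matched centres cannot improve on the order $n^{-2/(d+1)}$, even if $w$ is known.

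## Discussion

The limit at Lipschitz smoothness has a simple cause. Consider two heavy points at distance $a$, where $\eta_1$ equals $0$ and $a/2$. The first point never receives a centre with label 1. A kernel at the second point that is wider than $a$ spills onto the first, and there is no kernel there to cancel it. Narrower kernels avoid this, but they miss rarely observed points elsewhere.

The resulting rate $n^{-2/(2+d)}$ is already guaranteed, for every $\mu$ and every Lipschitz $\eta_1$, by a ratio of two box-kernel density estimates [4, Theorem 5.2]. Over the arbitrary class with $s>1$, matched LSMI thus has no better exponent than this two-step method, whereas relabelled LSMI does. If $w$ is bounded away from zero, our proof gives matched centres the relabelled upper bounds as well.

The rates also apply to the information value obtained from the held-out criterion. Cross-validation in [1] estimates $J(g)=\frac12\|g\|^2-\mathbb E\,g(x,y)$, and

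$$-2J(g)-1=I-\|g-w\|^2 .$$

If $J(\hat w)$ is estimated without bias on fresh data, the resulting estimate of $I$ has a downward bias equal to the risk studied here. We claim no lower bound for the plug-in value $\|\hat w-1\|^2$, in which errors of opposite sign can cancel.

Our results are worst-case statements in fixed dimension, and the unfavourable laws depend on $b$ and $n$. The tuning in the upper bounds uses $s$ and the class. Post-processing that combines the two labels, such as renormalization, leaves the linear model and is not covered.

## Conclusion

For binary labels and Hölder ratios, we found the worst-case exponents of LSMI with its usual basis, under a mild lower limit on the ridge parameter. Matched centres cap the usable smoothness at one when the feature distribution is arbitrary. When it is regular, they are needed in polynomially larger numbers. Random labels for the centres remove both losses without enlarging the linear system.

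## Methods

### Gaussian kernel facts

Throughout, $n$ is large, and $c,C>0$ depend only on the fixed parameters. We treat one label $y$ at a time and write $\eta=\eta_y$. A *centre* now means a location $u_l$ with $v_l=y$. Given $x_l$, with $l\le b$, it is a centre with probability $q(x_l)$, where $q=\eta$ for matched centres and $q=1/2$ for relabelled ones. Write $f_\beta=\sum_l\beta_lK(\cdot-u_l)$, summed over centres.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, let $G=(2\pi\sigma^2)^{-d/2}K$, and let $Z$ be a standard normal vector. The reproducing property and Young's inequality give

$$\|f_\beta\|_{\mathcal H}\le|\beta|_1,\qquad \|G*\psi\|_{\mathcal H}^2\le(2\pi\sigma^2)^{-d/2}\int\psi^2 .\tag{2}$$

An $N$th derivative in a unit direction, evaluated at a point, is a functional on $\mathcal H$ of norm $\sigma^{-N}\sqrt{(2N-1)!!}\le\sigma^{-N}\sqrt{2^NN!}$. Hence the Taylor polynomial $P$ of $g\in\mathcal H$ at $z$, of degree less than $N$, satisfies

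$$|g(x)-P(x)|\le\|g\|_{\mathcal H}\left(\frac{2e|x-z|^2}{\sigma^2N}\right)^{N/2}.\tag{3}$$

### Upper bounds

Let $m=\lceil(\log n)^2\rceil$. Call a quantity *negligible* if, for every fixed $B$, it is eventually at most $e^{-Bm}$, uniformly over the class. Multiplication by $e^{O(m)}$, and so by any power of $n$, preserves this property. We shall use $\lambda\ge e^{-O(m)}$, which is permitted because $B_0\ge3$. Since $|\hat w|\le b/\lambda$, events of negligible probability can be discarded.

We take $\sigma\in[n^{-1},n^{-c}]$ with $1/\sigma$ an integer, and divide the cube into *cells* of side $\sigma$. Put

$$\rho=\sigma m^3,\qquad D=(m/\sigma)^d .$$

For $g\in\mathcal H$, let $Tg$ equal, on each cell, the Taylor polynomial of degree less than $m$ at its midpoint. These piecewise polynomials lie in a space of dimension at most $D$. By (3), $|g-Tg|\le\nu\|g\|_{\mathcal H}$ on the cube, with $\nu$ negligible.

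#### Three lemmas

The first lemma is a comparison of the kind used in Nyström regression [5].

**Lemma 1.** *Let $m^2\le N\le n$, and let $(x_i,\omega_i)$ be i.i.d. with $\omega_i\in\{0,1\}$ and $\mathbb E[\omega_i\mid x_i]=q_0(x_i)$. Outside an event of negligible probability,*

$$\sum_{i\le N}\omega_ig(x_i)^2+m^2\|g\|_{\mathcal H}^2\qquad\text{and}\qquad N\int g^2q_0\,d\mu+m^2\|g\|_{\mathcal H}^2$$

*are within a constant factor of each other for all $g\in\mathcal H$.*

*Proof.* Write $Tg(x)=\langle g,\xi_x\rangle_{\mathcal H}$. The vectors $\xi_x$ lie in a fixed subspace $V$ of dimension at most $D$, and have norm at most $1+\nu$. On $V$, let $Y_i=\omega_i\,\xi_{x_i}\otimes\xi_{x_i}+(m^2/N)\mathrm{Id}$ and $\Sigma=\sum_i\mathbb EY_i$.

The matrix Chernoff inequality [6] states that a sum of independent positive semidefinite matrices of size at most $D$, each of norm at most $r_0$ and with total mean $\mathrm{Id}$, has spectrum in $[1/2,2]$ except with probability at most $2De^{-1/(8r_0)}$. Apply it to $\Sigma^{-1/2}Y_i\Sigma^{-1/2}$, with $r_0=3/m^2$. This proves the claim with $Tg(x)$ in place of $g(x)$, since the component of $g$ orthogonal to $V$ contributes equally to both forms. Restoring $g(x)$ changes their square roots by at most $\sqrt n\,\nu\|g\|_{\mathcal H}$. ∎

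The next lemma controls an approximant even where there are no centres. It holds for every configuration of points. The proof uses the exponential conjugation of Combes and Thomas [7], which Hou and Li [8] have applied to Gaussian Gram matrices of random designs.

**Lemma 2.** *Let $\Gamma$ be the Gram matrix of at most $n$ centres, and let $t\ge e^{-O(m)}$. Suppose that $\|\psi\|_\infty+\|\psi\|_{L^2}\le C$ and that $\psi$ vanishes within distance $3\rho$ of a possibly empty set $S$. Put*

$$F=G*\psi,\qquad \beta=(\Gamma+t\,\mathrm{Id})^{-1}(F(u_l))_l,\qquad r=f_\beta-F .$$

*Then $\sup_S|r|$ is negligible, and*

$$\|r\|_{\mathcal H}^2+2t|\beta|^2\le\|F\|_{\mathcal H}^2,\qquad \sum_lr(u_l)^2\le t\|F\|_{\mathcal H}^2 .\tag{4}$$

*Proof.* We have $r(u_l)=-t\beta_l$, so $\langle r,f_\beta\rangle_{\mathcal H}=-t|\beta|^2$. Expanding $\|f_\beta-r\|_{\mathcal H}^2$ gives (4).

For $|\theta|=1/(\sigma m)$, let $\Gamma_\theta$ have entries $e^{\theta\cdot(u_l-u_k)}K(u_l-u_k)$. Completing the square gives

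$$e^{\theta\cdot x}K(x)=e^{1/(2m^2)}\,\mathbb E\,e^{iZ\cdot x/\sigma-i\sigma Z\cdot\theta}.$$

Thus, for every real unit vector $\xi$,

$$\xi^\top\Gamma_\theta\xi=e^{1/(2m^2)}\,\mathbb E\Big[\Big|\sum_l\xi_le^{iZ\cdot u_l/\sigma}\Big|^2\cos(\sigma Z\cdot\theta)\Big]\ge-2n\,\mathbb P\big(|Z^{(1)}|>\pi m/2\big)\ge-\frac t2 .$$

It follows that $(\Gamma_\theta+t\,\mathrm{Id})^{-1}$ has operator norm at most $2/t$. This matrix is a diagonal conjugate of $(\Gamma+t\,\mathrm{Id})^{-1}$. Choosing $\theta$ in the direction of $u_l-u_k$, we obtain

$$\big|[(\Gamma+t\,\mathrm{Id})^{-1}]_{lk}\big|\le\frac2t\,e^{-|u_l-u_k|/(\sigma m)} .$$

This is negligible when $|u_l-u_k|\ge\rho$.

The function $F$ is bounded, and it is negligible within $2\rho$ of $S$. Hence $\beta_l$ is negligible whenever $u_l$ is within $\rho$ of $S$. Every other coefficient is at most $Cn/t$ in size, and its kernel is negligible on $S$. So both $f_\beta$ and $F$ are negligible on $S$. ∎

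We now reduce estimation to approximation. Let $\hat p_y$ be the empirical frequency of $y$. We may assume $\hat p_y\ge1/40$. Write $\|\cdot\|_n$ for the empirical $L^2$ norm and $1_y$ for the vector of indicators $1\{y_i=y\}$.

The matrix $\hat H$ is block diagonal in the labels. Consequently $\hat f=\hat p_y\hat w(\cdot,y)$ equals $f_{\hat\beta}$, where $\hat\beta$ minimizes

$$\|1_y-f_\beta\|_n^2+\lambda'|\beta|^2,\qquad \lambda'=\lambda/\hat p_y\in[\lambda,40\lambda].$$

This is the regression form used in least-squares posterior fitting [9]. Since $\mathbb E(\hat p_y-p_y)^2\le1/n$, it suffices to bound $\mathbb E\int(\hat f-\eta)^2d\mu$.

**Lemma 3.** *There is a random variable $W$ with $\mathbb EW^2\le D/n$ such that the following holds for every $\beta$. If $g=\hat f-f_\beta$ and $\Delta^2=\|g\|_n^2+\lambda'|\hat\beta-\beta|^2$, then*

$$\Delta\le2W+\frac1n+\big(\|\eta-f_\beta\|_n^2+\lambda'|\beta|^2\big)^{1/2}.$$

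*Proof.* Put $\varepsilon_i=1\{y_i=y\}-\eta(x_i)$. Let $W$ be the empirical norm of the projection of $\varepsilon$ onto the piecewise polynomials. Conditioning on the $x_i$ gives $\mathbb EW^2\le D/n$. The normal equations give

$$\Delta^2=\langle\varepsilon,g\rangle_n+\langle\eta-f_\beta,g\rangle_n-\lambda'\beta^\top(\hat\beta-\beta).$$

By (2), $\|g\|_{\mathcal H}\le\sqrt{n/\lambda}\,\Delta$, so $|g-Tg|\le\Delta/n$ on the cube. The first term is therefore at most $(2W+1/n)\Delta$. Apply Cauchy–Schwarz to the other two. ∎

The bound is simultaneous in $\beta$, so it allows the centres to depend on the labels.

We also need the standard Gaussian approximant of a smooth function [10]. Extend $\eta$ to a function supported in $[-1,2]^d$ with $C^s$ norm at most $C$. With $k=\lceil s\rceil$, put

$$\psi_*(x)=\sum_{j=1}^k(-1)^{j-1}\binom kj\,\mathbb E\,\eta\big(x+\sigma\sqrt{j^2-1}\,Z\big).$$

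Up to sign, $\eta-G*\psi_*$ is the expected $k$th difference of $\eta$ with step $\sigma Z$. Hence

$$\|\eta-G*\psi_*\|_\infty\le C\sigma^s,\qquad \|\psi_*\|_\infty+\|\psi_*\|_{L^2}\le C.\tag{5}$$

#### The arbitrary class

Take $t=m^2$ and $\lambda=m^4/n$. Let $\bar s=s'$ for matched centres and $\bar s=s$ for relabelled ones. We construct $f_\beta=F+r$ such that $|F-\eta|\le C\rho^{\bar s}$ on the cube and

$$\|r\|_{\mathcal H}^2+m^2|\beta|^2\le C\sigma^{-d},\qquad \int r^2d\mu\le\frac{Cm^2}{b\sigma^d}.\tag{6}$$

For relabelled centres, apply Lemma 2 to $\psi_*$ with $S$ empty. Then (6) follows from (2), (4) and Lemma 1 with $N=b$ and $q_0=1/2$.

For matched centres, Lemma 1 controls only $\int r^2\eta\,d\mu$. We therefore split $\eta$ into layers,

$$\psi_j=\min\{(\eta-2^{-j})_+,\,2^{-j}\},\qquad S_j=\{\eta\le2^{-j-1}\}.$$

Fix a uniform bound $A'\ge1$ on the $s'$-Hölder constant of $\eta$. Let $j_*$ be the largest $j$ with $A'(3\rho)^{s'}\le2^{-j-1}$. For $1\le j\le j_*$, the layer $\psi_j$ vanishes within $3\rho$ of $S_j$. Lemma 2 gives $F_j,\beta^{(j)},r_j$, and (2) gives $\|F_j\|_{\mathcal H}^2\le C4^{-j}\sigma^{-d}$. The function $r_j$ is negligible on $S_j$. Outside $S_j$, Lemma 1 and (4) give

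$$\int_{S_j^c}r_j^2\,d\mu\le2^{j+1}\int r_j^2\,\eta\,d\mu\le\frac{C\,2^{-j}m^2}{b\sigma^d}.$$

Let $F,\beta,r$ be the sums over $j\le j_*$. The bounds on their norms are geometric series, so (6) holds. Moreover,

$$\sum_{j\le j_*}\psi_j=(\min\{\eta,1\}-2^{-j_*})_+ .$$

This function is $s'$-Hölder and lies within $2^{-j_*}\le C\rho^{s'}$ of $\eta$ on the cube. The required bound on $F-\eta$ follows.

In both cases, Lemma 1 with $N=n$ and $q_0=1$ shows that $\|r\|_n^2\le Cm^2/(b\sigma^d)$. Lemma 3 now bounds $\Delta$ for $g=\hat f-f_\beta$. Because the centres are sample points,

$$\|g\|_{\mathcal H}^2=\sum_l(\hat\beta_l-\beta_l)g(u_l)\le|\hat\beta-\beta|\sqrt n\,\|g\|_n .$$

Our choice of $\lambda$ gives $(m^2/n)\|g\|_{\mathcal H}^2\le\Delta^2$. Hence $\int g^2d\mu\le C\Delta^2$ by Lemma 1. Altogether,

$$\mathbb E\int(\hat f-\eta)^2d\mu\le C\Big(\rho^{2\bar s}+\frac{m^{d+2}}{b\sigma^d}\Big).$$

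Choosing $\sigma\asymp b^{-1/(2\bar s+d)}$ proves the upper bounds in the first row of Table 1.

#### The regular class

Take $t=e^{-Bm}$ and $\lambda=t^2$, with $B$ fixed below. Put $q_*=\sigma^s$ for matched centres and $q_*=1$ for relabelled ones. We require, for a large constant $C$,

$$b\,q_*\sigma^d\ge Cm^{2d+2}.\tag{7}$$

We use two classical facts about a polynomial $P$ of degree less than $m$ on a cube $Q$.

- Divide $Q$ into $(4dm^2)^d$ equal cubes, called its *pieces*. By Markov's derivative inequality, $|P|\ge\frac12\sup_Q|P|$ throughout some piece.
- If $Q'\subset Q$ is a cube whose side is a fixed fraction of that of $Q$, then $\sup_Q|P|\le C^m\sup_{Q'}|P|$. This is Chebyshev's growth bound along lines through the midpoint of $Q'$.

By (7) and the Chernoff bound, we may assume that every piece of every cell contains at least half its expected number of sample points. The first fact gives $\int(Tg)^2d\mu\le Cm^{2d}\|Tg\|_n^2$. For $g$ and $\Delta$ as in Lemma 3, therefore,

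$$\int g^2d\mu\le Cm^{2d}\Delta^2.\tag{8}$$

Consider a cell with midpoint $z$ on which $\eta$ has maximum $M$. The Taylor polynomial of $\eta$ at $z$ of degree $\lceil s\rceil-1$ is bounded by $M+C\sigma^s$ on the cell. Equivalence of norms on polynomials of this fixed degree, together with the Taylor remainder, gives

$$|\eta(x)|\le C(M+\sigma^s)(1+|x-z|/\sigma)^s\qquad(x\in\mathbb R^d),\tag{9}$$

$$|\eta(x)-\eta(x')|\le C(M+\sigma^s)(|x-x'|/\sigma)^{s'}\qquad(x,x'\text{ in the cell}).\tag{10}$$

For matched centres, let $S$ be the union of the cells with $M<\sigma^s$. For relabelled centres, let $S$ be empty. By (9), $|\psi_*|\le C\rho^s$ within $3\rho$ of $S$. Set $\psi_*$ to zero there and apply Lemma 2. By (5), we obtain $f_\beta=F+r$ with $|F-\eta|\le C\rho^s$ and with $r$ negligible on $S$.

Each remaining cell contains a cube $Q'$ of side $c\sigma$ on which $q\ge q_*/2$. For matched centres this follows from (10). By (7), outside an event of negligible probability, every piece of every $Q'$ contains a centre. Apply both polynomial facts to $Tr$ and use (4). On each remaining cell,

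$$|r|\le C^m(\sqrt t+\nu)\,\sigma^{-d/2}.$$

The constant here does not depend on $B$. For $B$ large, we thus have $|r|\le1/n$ on the whole cube, and $\lambda|\beta|^2\le t\|F\|_{\mathcal H}^2\le1/n$. Lemma 3 and (8) give

$$\mathbb E\int(\hat f-\eta)^2d\mu\le Cm^{2d}\big(\rho^{2s}+D/n\big).$$

Choose the smallest $\sigma\ge n^{-1/(2s+d)}$ that satisfies (7) and has an integer reciprocal. This proves the upper bounds in the second row.

### Lower bounds

Take $y=1$. For $g=\alpha^\top\varphi$, put $f=p_1g(\cdot,1)$. Then $\|g-w\|^2\ge\int(f-\eta)^2d\mu$. In proving (1), we have $f=f_\beta$ with $|\beta|_1\le e^L$.

Each construction for (1) uses a scale $\tau$ and an amplitude $a=\tau^s$. Both lie between two negative powers of $n$, so $L\tau\to0$ and $e^{-L}=o(a)$. The function $a\cos(\pi x^{(1)}/\tau)$ has bounded $C^s$ norm. Put $\sigma_1=70\tau\sqrt L$.

**Lemma 4.**

*(i) The centres at distance at least $2\sigma\sqrt L$ from $x$ contribute at most $e^{-L}$ to $|f(x)|$.*

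*(ii) Suppose that $\eta$ is an affine function plus $a\cos(\pi x^{(1)}/\tau)$ on the slab $1/4\le x^{(1)}\le1/2$ of the cube. If $\sigma\ge\sigma_1$, then the Lebesgue integral of $(f-\eta)^2$ over the slab is at least $ca^2$.*

*Proof.* In (i), each kernel is at most $e^{-2L}$ at $x$.

For (ii), take a segment of length $8L\tau$ in the slab, parallel to the first axis. By (3), $f$ differs on it from a polynomial $P$ of degree less than $L$ by at most $e^L(32e/4900)^{L/2}\le e^{-L}$.

The segment consists of $4L$ periods of the cosine. The difference between $P$ and the affine function keeps one sign on at least $3L$ of them. On a third of each such period, the cosine has the opposite sign and size at least $1/2$. Thus $|f-\eta|\ge a/4$ on a quarter of the segment. Disjoint segments of this kind cover at least half of the slab. ∎

#### The regular class

Let $\mu$ be uniform. Fix a smooth $\zeta:\mathbb R\to[0,1/2]$ that equals $0$ up to $1/2$ and $1/2$ from $3/4$ onwards. Set

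$$\eta(x)=\zeta(x^{(1)})+a\big(2+\cos(\pi x^{(1)}/\tau)\big).$$

This law is in the regular class. Lemma 4(ii) gives error at least $ca^2$ for every $\sigma\ge\sigma_1$.

Consider the points within distance $140L\tau$ of a centre lying in $\{x^{(1)}\le1/2\}$. Their expected volume is at most $3ab(280L\tau)^d$ for matched centres, and at most $b(280L\tau)^d$ for relabelled ones. Choose $\tau$ to make the relevant bound equal to $1/16$. With probability at least $1/2$, the volume is at most $1/8$.

On this event, a subset of $\{x^{(1)}\le1/4\}$ of volume at least $1/8$ is farther than $140L\tau$ from all centres. For every $\sigma<\sigma_1$, Lemma 4(i) gives $|f|\le e^{-L}$ there, while $\eta\ge a$. The error is again at least $ca^2$. The two choices of $\tau$ give

$$a^2\asymp(bL^d)^{-2s/(s+d)}\qquad\text{and}\qquad a^2\asymp(bL^d)^{-2s/d},$$

which proves (1) in the second row.

The term $n^{-2s/(2s+d)}$ is the classical minimax lower bound for Hölder regression [11]. It holds for Bernoulli responses and uniform $\mu$, with $\eta$ equal to $1/2$ plus signed bumps of mean zero. In that family $w(\cdot,1)=2\eta$, so it applies to every estimator of $w$.

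#### The arbitrary class

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ up to $1/8$ and $1$ from $1/4$ onwards. On the cube, set

$$\eta(x)=\tfrac12x^{(1)}+a\,\chi(x^{(1)})\cos(\pi x^{(1)}/\tau).$$

Let $\sigma_0=a$ if the centres are matched and $s>1$. Otherwise let $\sigma_0=\sigma_1$. Choose $a$ to solve $a^2=(\sigma_0\sqrt L)^{-d}/b$. In these two cases, respectively,

$$a^2=(bL^{d/2})^{-2/(2+d)}\qquad\text{and}\qquad a^2\asymp(bL^d)^{-2s/(2s+d)}.$$

The distribution $\mu$ has three parts.

- The points $z_0=0$ and $z_1=(a,0,\dots,0)$ have mass $1/4$ each.
- A grid in $\{x^{(1)}\ge3/4\}$, of spacing $3\sigma_0\sqrt L$, has mass $1/(4b)$ at each point. Its total mass is of order $a^2$.
- The remaining mass, $1/2-o(1)$, is uniform on the slab $1/4\le x^{(1)}\le1/2$.

This law is in the arbitrary class. Each grid point is a centre with probability at most $1/4$. With probability at least $1/2$, therefore, at least half of them are not centres. On this event, every width gives error at least $ca^2$, as follows.

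If $\sigma\le\sigma_0$, Lemma 4(i) gives $|f|\le e^{-L}$ at the grid points that are not centres, while $\eta\ge1/3$ there. If $\sigma\ge\sigma_1$, Lemma 4(ii) applies.

It remains to treat matched centres with $a<\sigma<\sigma_1$. Since $\eta(z_0)=0$, almost surely $z_0$ is not a centre. All centres other than $z_1$ are at distance at least $1/8$ from both $z_0$ and $z_1$. Lemma 4(i) gives

$$f(z_0)=e^{-a^2/2\sigma^2}f(z_1)+O(e^{-L}),$$

and the factor is at least $e^{-1/2}$. Hence $f(z_1)\le a/4$ or $f(z_0)\ge a/8$. The true values are $a/2$ and $0$, so either case costs $ca^2$.

This proves (1) in the first row. Every tuning rule gives $|\hat\alpha|_1\le e^L$, so Theorem 1 follows. ∎

#### Unrestricted coefficients

*Proof of Theorem 2.* Let $\delta=b^{-1/(d+1)}$, and let $\Pi$ be the hyperplane $x^{(1)}=x^{(2)}$. Give mass $1/4$ to each of

$$z_0=(0,2\delta,0,\dots,0),\qquad z_1=(\delta,\delta,0,\dots,0).$$

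In the part of $\Pi\cap[0,1]^d$ where $x^{(1)}\ge1/2$, choose a $C_0\delta$-separated set $\Lambda$ of $M+1$ points, with $M\asymp\delta^{-(d-1)}$ and with one point at $x^{(1)}=1/2$. Give each of the other $M$ points mass $1/(4b)$, and give that point the rest. Then $M/b\asymp\delta^2$ and $p_1\to1/4$.

Almost surely every centre with label 1 lies in $\Lambda'=\Lambda\cup\{z_1\}\subset\Pi$. Since $z_1$ is the orthogonal projection of $z_0$ onto $\Pi$, every choice of coefficients gives

$$f(z_0)=e^{-\delta^2/\sigma^2}f(z_1).$$

If $\sigma\ge\delta$, then $f(z_1)\le\delta/2$ or $f(z_0)\ge\delta/(2e)$. The true values are $\delta$ and $0$, so the error is at least $c\delta^2$.

Now let $\sigma<\delta$. For $C_0$ large in terms of $d$, the Gram matrix of $\Lambda'$ is $\mathrm{Id}+E$, where the row sums of $E$, and hence its operator norm, are at most $1/20$. With probability at least $1/2$, the set $U$ of light points that are not centres has at least $M/2$ elements.

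Merge repeated centres, and regard $f$, $\eta$ and the coefficients $\beta$ as vectors on $\Lambda'$. Then $f=(\mathrm{Id}+E)\beta$ and $\beta_U=0$, so $|f_U|\le|f|/19$. Suppose that $|f-\eta|^2\le M/32$. Then $|f|\le2\sqrt M$, whereas

$$|f_U|\ge\tfrac12\sqrt{M/2}-\sqrt{M/32}=\sqrt{M/32}>\tfrac2{19}\sqrt M .$$

This is a contradiction. Every point of $\Lambda'$ has mass at least $1/(4b)$, so the error is at least $M/(128b)\ge c\delta^2$. ∎

### Relation to existing methods

#### Fitting in the whole kernel space

Kanamori, Suzuki and Sugiyama [12] prove convergence rates for least-squares ratio fitting over a reproducing kernel Hilbert space. Their solution has centres at both numerator and denominator samples, so the obstruction above does not apply to it. Gruber et al. [13] study saturation caused by Tikhonov regularization and remove it by iteration. The loss in Theorem 2 belongs to the span of the basis, so no change of regularization can remove it. Holzmann and Meister [14] localize the least-squares criterion with polynomials, which requires no sampled centres.

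#### Subsampled centres

Rudi, Camoriano and Rosasco [5] show that centres drawn from the design, without reference to the responses, preserve optimal regression rates. Eberts and Steinwart [10] obtain nearly minimax rates with Gaussians of shrinking width. The relabelled upper bounds are what these results lead one to expect. We proved them because LSMI penalizes the coefficients instead of the kernel norm. Matched centres differ in that their sampling intensity is the unknown function itself, which may vanish. To our knowledge, the matched column of Table 1 and Theorem 2 are new.
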